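# When does a median bilinear model create its own extreme value?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much absolute error the interaction term of a median bilinear model removes from a large square table. The true interaction is weak, with normal scores. The errors are independent and symmetric, have all moments, and satisfy conditions met by log-concave and contaminated normal laws. We obtain the exact limit and the threshold at which the optimal fit starts to follow the true interaction. For errors more peaked than Laplace errors the transition is discontinuous. Below it, the fit copies one row and one column and invents an extreme value where they cross. Bounding the interaction removes this effect.

**MSC:** 62H25, 62F35, 60B20.

**Keywords:** Least absolute errors, multiplicative interaction, two-way tables, weak factors, phase transition.

## 1. Introduction

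Bilinear models describe a two-way table by row effects, column effects and a product of row and column scores (Gabriel, 1978; Lee and Carter, 1992). The product improves the fit even when the table has no interaction. For least squares this improvement is well understood (Mandel, 1971; Johnson and Graybill, 1972). So is the strength that a true interaction needs before the fit responds to it (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012).

When extreme values are present, absolute errors are a natural replacement for squared errors (Gabriel and Odoroff, 1984). Santolino (2021) compares several calibrations of this median bilinear model, and his Table 2 contains a curious reversal. With 10% of shocks, one method reaches a smaller sum of absolute errors than another, 1712.79 against 1767.64. Yet its squared error on the clean data is 646.84 against 5.20. This raises a question: *how much can the interaction term gain from the noise, and what does the best fit look like when it does so?*

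Earlier work does not settle this. The underlying rank-one problem is NP-hard (Gillis and Vavasis, 2018). Croux et al. (2003) point out that absolute-error alternating regressions are sensitive to leverage points. Chen, Dolado and Gonzalo (2021) obtain convergence rates, for strong factors in compact parameter sets. Closest to our question is the universality principle of Lesieur, Krzakala and Zdeborová (2015), proved for mismatched likelihoods by Guionnet et al. (2023). For smooth losses and uniformly small fitted interactions, it reduces rank-one estimation to a Gaussian problem. For absolute errors it suggests that only the error density at zero matters.

The aim of this article is to solve the problem without any restriction on the fitted scores, for square tables with a weak normal interaction and errors satisfying A.1 and A.2 below. A second quantity, the mean absolute error, turns out to compete with the density at zero. We find the exact outcome of this competition, and show that the universality prediction fails precisely when the errors are more peaked than Laplace errors and the interaction is below an explicit threshold. To our knowledge these results are new.

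Section 2 defines the model. Section 3 states the results, and Section 4 applies them to Santolino's error distributions. Section 5 concludes. Proofs are given in Appendices A and B.

## 2. Bilinear model with a weak interaction

Consider the $n\times n$ table
$$y_{ij}=a_i^*+b_j^*+\Theta_{ij}+\varepsilon_{ij},\qquad \Theta_{ij}=\lambda n^{-1/2}u_i^*v_j^* .$$
The main effects are arbitrary and $\lambda\ge0$ is fixed. The scores $u_i^*,v_j^*$ are standard normal, the errors are identically distributed, and all these variables are independent. On this scale, least squares starts to follow $\Theta$ when $\lambda$ exceeds the standard deviation of the errors.

A table $M$ is *bilinear* if $M_{ij}=a_i+b_j+c_id_j$, and *additive* if the product is absent. Its *interaction* $\Pi M$ is obtained by centring rows and columns. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, the first being Euclidean, and $\|\cdot\|_{op}$ for the operator norm. Let $\hat M$ be any bilinear table minimizing $\|y-M\|_1$. One exists, because the bilinear tables form the closed set $\{\operatorname{rank}\Pi M\le1\}$. Define
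$$\Delta_n=\min_{M\text{ additive}}\|y-M\|_1-\|y-\hat M\|_1,\qquad \rho_n=\frac{\langle\Pi\hat M,\Theta\rangle}{\|\Theta\|^2}\quad(\lambda>0).$$
Thus $\Delta_n$ is the gain due to the interaction term, and $\rho_n$ is the slope of the fitted interaction on the true one.

Let $f$ be the error density and $Q$ the quantile function of $|\varepsilon|$. Put
$$f_0=f(0),\qquad m=\mathbb E|\varepsilon|,\qquad \kappa=\max\{m,1/(2f_0)\},\qquad L(t)=\kappa^{-1}\int_0^tQ .$$

**A.1.** The density $f$ is symmetric, all its moments are finite, $f_0>0$, and $f(x)=f_0+O(|x|)$ near zero.

**A.2.** For $0<u<1$,
$$\int_0^u\frac{t^2-L(t)}{1-t^2}\,dt\ge0.105\,u^4 .$$

Assumption A.2 is a mild dispersion condition, as the next result shows.

**Proposition 1.** *Under A.1, assumption A.2 holds for:*

1. *every scale mixture of centred normal laws;*
2. *every log-concave density;*
3. *every centred normal error to which an independent symmetric shock is added with probability at most $0.1$.*

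The number $2f_0m$ measures peakedness. It equals $2/\pi$ for normal errors and $1$ for Laplace errors, and it is at most $1$ for log-concave errors.

## 3. Median bilinear model: the optimal fit

Put $\ell=2f_0\lambda$ and $r=\max\{1,2f_0m\}$, and define
$$\Lambda(\ell)=\begin{cases}1/f_0,&\ell\le1,\\ (\ell+1/\ell)^2/(4f_0),&\ell\ge1,\end{cases}\qquad\quad \ell_c=\sqrt r+\sqrt{r-1}.$$
Note that $\Lambda(\ell_c)=2\kappa$. All limits are in probability as $n\to\infty$.

### 3.1. Gain and threshold

**Theorem 1.** *Under A.1 and A.2,*
$$\frac{\Delta_n}{n}\to\max\{2m,\Lambda(\ell)\},\qquad\quad \rho_n\to\begin{cases}0,&0<\ell<\ell_c,\\ 1-\ell^{-4},&\ell>\ell_c.\end{cases}$$

Without a true interaction, each of the roughly $2n$ extra parameters therefore removes $\max\{m,1/(2f_0)\}$ of absolute error. A parameter of a fixed-dimensional median regression removes only $1/(4f_0)$ on average (Koenker and Bassett, 1982). If $2f_0m\le1$, the slope leaves zero continuously at $\ell=1$. If $2f_0m>1$, it stays at zero up to $\ell_c>1$ and then jumps.

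### 3.2. Shape of the fit below the threshold

**Theorem 2.** *Assume A.1, A.2, $2f_0m>1$ and $0\le\ell<\ell_c$. There are a random row $i^*$ and a random column $j^*$ such that*

1. $\sum_j|y_{i^*j}-\hat M_{i^*j}|+\sum_i|y_{ij^*}-\hat M_{ij^*}|=o_p(n)$;
2. $|y_{i^*j^*}-\hat M_{i^*j^*}|/\sqrt n\to\infty$;
3. $\|\Pi\hat M\|_1=o_p(n^{3/2})$.

For comparison, the errors of every row and every column have absolute sum $mn+o_p(n)$. All errors are $o_p(n^\delta)$ for each $\delta>0$, and $\|\Theta\|_1\sim(2/\pi)\lambda n^{3/2}$. So the fit copies one row and one column, and its interaction is negligible on average. At the crossing it misses the data by far more than any error in the table.

### 3.3. Bounded interaction

**Theorem 3.** *Assume A.1, and restrict the bilinear minimization to $\|\Pi M\|_\infty\le n^{-1/2}\log^2n$. Then $\Delta_n/n\to\Lambda(\ell)$. Moreover, $\rho_n\to\max\{0,1-\ell^{-4}\}$ for $\ell>0$.*

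This is the behaviour suggested by universality. The restriction lowers the threshold by the factor $\ell_c$.

## 4. Application to normal errors with shocks

Santolino (2021) simulates normal errors and adds, with probability $p$, a shock drawn uniformly from $\{-8,-6,6,8\}$. We read his normal parameter $0.05$ as a standard deviation, which agrees with his residual sums of squares. Proposition 1 covers all five of his error laws. Table 1 evaluates the limiting thresholds from the formulas; it is not a simulation.

**Table 1.** *Value of $\lambda$ above which the fit follows the true interaction.*

| $p$ | $2f_0m$ | Mean model | Median model | Bounded median model |
|---|---|---|---|---|
| 0 | 0.64 | 0.050 | 0.063 | 0.063 |
| 0.01 | 1.73 | 0.709 | 0.137 | 0.063 |
| 0.025 | 3.33 | 1.119 | 0.215 | 0.064 |
| 0.05 | 5.88 | 1.582 | 0.306 | 0.066 |
| 0.10 | 10.57 | 2.237 | 0.442 | 0.070 |

With shocks, the median model is much better than the mean model. However, 1% of shocks already makes its transition discontinuous. At 10%, its threshold is more than six times that of the bounded version. Between these two thresholds, the fit with the smaller sum of absolute errors is the one that misses the interaction.

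## 5. Conclusions

In the setting studied here, the optimal median fit gains as much as the better of two devices. One is a small interaction spread over the whole table. The other is an exact copy of one row and one column. No combination of them does better to first order, and Laplace errors mark the boundary between the two regimes.

The results concern global minimizers, not the output of a particular algorithm, and we do not claim that Santolino's computed fits have the shape in Theorem 2. Rectangular tables, non-normal scores and the necessity of A.2 remain open.

## A. The gain of a single parameter

Write $\gamma(e,\theta)=|e|-|e-\theta|$. Constants $c,C$ may change from line to line. The following inequality, uniform over all designs, is the main tool.

**Lemma 1.** *Assume A.1 and A.2. There are $C,\eta_0>0$, depending only on $f$, with the following property. Let $g\sim N(0,1)$ and the errors $\varepsilon_1,\dots,\varepsilon_k$ be independent. For all $k$, all $\mu,p\in\mathbb R^k$ with $|p_1|=\max|p_i|$, all $\kappa'\ge\kappa$ and all $0\le\eta\le\eta_0$,*
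$$\mathbb E\sup_w\Big\{\gamma(\varepsilon_1,\mu_1+p_1w)+(1+\eta)\sum_{i\ge2}\gamma(\varepsilon_i,\mu_i+p_iw)+\kappa'(2gw-w^2)\Big\}\le\kappa'(1+C\eta^2).$$

*Proof.* The left side is concave and even in $\mu$, so take $\mu=0$. Drop the terms with $p_i=0$, and by symmetry assume $p_1\ge p_2\ge\dots>0$. Rescale so that $\kappa'=1$; then $\int_0^tQ\le L(t)$. Put $\omega_1=1$, $\omega_i=1+\eta$ for $i\ge2$, and $\alpha_i=\omega_ip_i$.

*Step 1: a dual solution.* Write $\varepsilon_i=\operatorname{sgn}(\xi_i)Q(\tanh|\xi_i|)$ with independent logistic variables, $P(\xi_i>x)=(1-\tanh x)/2$. The function
$$Z(v)=\sum_i\alpha_i\operatorname{sgn}(\xi_i-\alpha_iv)+2g-4v$$
is decreasing and changes sign at a point $V$. Choose $s_i\in[-1,1]$, equal to $\operatorname{sgn}(\xi_i-\alpha_iV)$ when this is nonzero, so that $\sum\alpha_is_i+2g=4V$. Since $|x|\ge s_ix$ and $4Vw-w^2\le4V^2$, the supremum is at most
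$$\sum_i\omega_i(|\varepsilon_i|-s_i\varepsilon_i)+4V^2 .$$

Let $Z_i$ and $Z_{ij}$ denote $Z$ without the indicated summands. Let $\chi$ be truncation to $[-1,1]$. Given $\xi_i=x$, we have $s_i=-\chi(Z_i(x/\alpha_i)/\alpha_i)$. Therefore
$$\mathbb E(|\varepsilon_i|-s_i\varepsilon_i)=\int_0^1Q(t)D_i(\operatorname{artanh}t)\,dt,\qquad D_i(x)=1+\mathbb E\chi\big(Z_i(x/\alpha_i)/\alpha_i\big).\tag{1}$$
The logistic choice has the following consequence. The law of each of $Z(v)$, $Z_i(v)$, $Z_{ij}(v)$ is its symmetric law at $v=0$, tilted by $e^{-vz}$.

*Step 2: an identity.* For $v\ge0$ put $t_i=\tanh(\alpha_iv)$, $P(v)=P(Z(v)>0)$ and $\psi(v)=\mathbb EZ(v)_+$. Differentiating the tilt gives
$$-P'=\psi+\Big(\sum_i\alpha_it_i+4v\Big)P .$$
Differentiating the law of one summand at a time gives
$$-\psi'=\tfrac12\sum_i\alpha_i^2(1-t_i^2)D_i(\alpha_iv)+4P .$$
Integrate the first equation, using $P(0)=1/2$, $\int\psi=-\int v\psi'$ and $\mathbb EV^2=4\int vP$. This yields
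$$1=4\,\mathbb EV^2+\sum_i\int_0^\infty\big[\alpha_i^2v(1-t_i^2)D_i(\alpha_iv)+2\alpha_it_iP(v)\big]dv .$$
Given $|Z_i(v)|$, the sign of $Z_i(v)$ has nonpositive mean. Hence
$$P(v)\ge\tfrac{1-t_i}2\big[P(Z_i>-\alpha_i)+P(Z_i>\alpha_i)\big]\ge\tfrac{1-t_i}2D_i(\alpha_iv),$$
and so
$$1\ge4\,\mathbb EV^2+\sum_i\int_0^1\Big(\operatorname{artanh}t+\frac t{1+t}\Big)D_i(\operatorname{artanh}t)\,dt.\tag{2}$$

*Step 3: convexity.* Put $\chi_i(z)=\chi(z/\alpha_i)$. Then
$$-\frac{d}{dv}D_i(\alpha_iv)=\sum_{j\ne i}\frac{\alpha_j(1-t_j^2)}2\,\mathbb E\big[\chi_i(Z_{ij}+\alpha_j)-\chi_i(Z_{ij}-\alpha_j)\big]+4\,\mathbb E\chi_i'(Z_i).$$
Each expectation involves a nonnegative, nonincreasing function of $|Z_{ij}|$ or $|Z_i|$. These absolute values have laws tilted by $\cosh(vz)$, so they increase stochastically with $v$. Thus $D_i$ is convex and decreases to zero, and
$$D_i(x)=\int(z-x)_+\,\nu_i(dz)$$
for a positive measure $\nu_i$.

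With $u=\tanh z$, define
$$T(z)=\int_0^u\frac{L(t)}{1-t^2}dt,\qquad T_0(z)=\int_0^u\frac{t-(1-t)\operatorname{artanh}t}{1-t^2}dt .$$
The numerator in $T_0$ is the primitive of the weight in (2). By Fubini's theorem, (1) and (2) show that the expectation in the lemma is at most
$$1+\sum_i\int(\omega_iT-T_0)\,d\nu_i.\tag{3}$$

*Step 4: comparison of $T$ and $T_0$.* We have
$$T_0(z)-T(z)=\int_0^u\frac{t^2-L(t)}{1-t^2}dt-\int_0^u\frac{\operatorname{artanh}t-t}{1+t}dt .$$
At $u=1$ the last integral equals $c_0=\pi^2/24+\log2-1<0.1044$. In general it is at most $c_0u^4$. Indeed, its difference from $c_0u^4$ vanishes at $0$ and $1$. The derivative of this difference has the sign of the convex function $(\operatorname{artanh}u-u)/u^3-4c_0(1+u)$, which is first negative and then positive.

Thus A.2 gives $T_0-T\ge0.0006u^4$. Near zero, $L(t)\sim t^2/(4f_0\kappa)\le t^2/2$, so in fact $T_0-T\ge cu^3$ for all $u$. Also $T\le T_0\le zu^2\le(1+z)u^3$. Consequently, for some $C_1\ge1$,
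$$0\le T(z)\le\min\{z,\ C_1(1+z)(T_0(z)-T(z))\}.\tag{4}$$
This proves the case $\eta=0$.

*Step 5: the case $\eta>0$.* Put $R=|Z_i(0)|/\alpha_i$. The tilt gives, for $x\ge1$,
$$D_i(x)=\frac{\mathbb E\big[(1-R)_+\cosh(xR)+\min(R,1)e^{-xR}\big]}{\mathbb E\cosh(xR)}\le\frac{2e^x/x}{\prod_{j\ne i}\cosh(x\alpha_j/\alpha_i)} .$$
For $i\ge2$ and $1\le x\le1/\eta$, the product is at least $\frac12e^{x-1}(\cosh1)^{i-2}$. Hence $\sum_{i\ge2}D_i(x)\le C/x$.

Take $z_0=1/(2C_1\eta)$, with $\eta_0$ small enough that $z_0\ge2$. By (4), the integrand in (3) is nonpositive if $i=1$ or $z\le z_0$. Otherwise it is at most $\eta z\le2\eta(z-z_0/2)$. So (3) is at most $1+2\eta\sum_{i\ge2}D_i(z_0/2)\le1+C\eta^2$. ∎

**Proof of Proposition 1.** Let $L_N(t)=m^{-1}\int_0^tQ$ for normal errors. It satisfies $L_N''=\pi/\{2(1-L_N)\}$ and $L_N(0)=L_N'(0)=0$. Hence $L_N(t)=\sum_{j\ge1}l_jt^{2j}$ with $l_j\ge0$, $\sum l_j=1$ and
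$$(l_1,l_2,l_3,l_4)=\Big(\frac\pi4,\ \frac{\pi^2}{96},\ \frac{7\pi^3}{5760},\ \frac{127\pi^4}{645120}\Big).$$
Since $(t^2-L_N)/(1-t^2)=\sum_{i\ge1}t^{2i}\sum_{j>i}l_j$, the integral in A.2 for $L_N$, divided by $u^4$, is at least
$$0.071/u+0.022u+0.010u^3+0.006u^5 .$$
For $u\le2/3$ the first term exceeds $0.105$. For $u\ge2/3$, this convex function lies above its tangent $0.109-0.011(1-u)>0.105$.

For a normal scale mixture, $|\varepsilon|$ dominates the half-normal law of the same mean in convex order, so $L\le L_N$. For a log-concave density, $|\varepsilon|$ has increasing hazard starting at $2f_0$. It is therefore stochastically smaller than the absolute value of a Laplace variable with mean absolute value $\kappa$. That variable is a normal scale mixture, so again $L\le L_N$.

In case 3, let $\sigma$ be the normal standard deviation. Then $\kappa\ge1/(2f_0)\ge\sigma\sqrt{\pi/2}$. For $t\le0.9$, $Q(t)$ is at most the half-normal quantile at $t/0.9$. Since $L_N(t)\le t^2$, this gives $L(t)\le0.71t^2$ on $[0,0.9]$. Convexity and $L(1)\le1$ give $1-L(t)\ge4.2(1-t)$ on $[0.9,1]$. On both intervals the integrand in A.2 is at least $0.42t^3$. ∎

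## B. Proofs of the theorems

### B.1. Preliminaries

Bounds below hold with probability tending to one, and terms $o(n)$ are uniform over the tables considered. Set
$$K=n^{0.01},\qquad k=\lceil n^{0.9}\rceil,\qquad\tau=n^{-0.38}.$$
By equivariance, take $a^*=b^*=0$. By A.1, truncating the errors to $[-K,K]$ leaves the data unchanged with probability tending to one, so we truncate. This can only decrease $\gamma(\varepsilon,\theta)$, so Lemma 1 remains valid.

Let $S=(\operatorname{sgn}\varepsilon_{ij})$ and $Y=S+2f_0\Theta$. Put $h(x)=-\mathbb E\gamma(\varepsilon,x)$ and
$$G(N)=\sum_{i,j}\gamma(\varepsilon_{ij},N_{ij}),\qquad H(N)=\sum_{i,j}h(N_{ij}).$$
Minimizing $\|y-M\|_1$ means maximizing $G(M-\Theta)$. The function $h$ is even and convex. Uniformly in $n$, it satisfies $h(x)\asymp\min(x^2,|x|)$, $h(x)=f_0x^2+O(|x|^3)$ and $|h'|\le C\sqrt h$. The oscillation of $\gamma(\cdot,\theta)$ on $[-K,K]$ is $2\min(|\theta|,K)$, whose square is at most $CKh(\theta)$.

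For $t\ge0$ define
$$B_t(X)=\langle S+tn^{-1/2}u^*v^{*\top},X\rangle-f_0\|X\|^2 .$$
By Benaych-Georges and Nadakuditi (2012), for independent sign or standard normal entries,
$$\frac{\|S+tn^{-1/2}u^*v^{*\top}\|_{op}^2}{4f_0n}\to\Lambda(t).\tag{5}$$
The convergence also holds in mean, because $\mathbb E\|S\|_{op}^4=O(n^2)$. For rank-one $X$, $B_t(X)/n$ is at most the left side of (5).

Let $\mathcal N$ be the set of tables of rank at most four with entries bounded by $n^3$. Call a member *thin* if it is supported on a $2k\times2k$ block, or if it or its transpose is constant along each row of a $2k\times(n-2k)$ block and zero elsewhere. Discretizing singular value decompositions shows that every subset of $\mathcal N$ has an $n^{-1}$-net in $\|\cdot\|_1$ of size $e^{Cn\log n}$. For thin tables, $e^{Ck\log n}$ points suffice.

**Lemma 2.** *Uniformly over $N,N'\in\mathcal N$:*

(a) $G(N)\le-H(N)/2+n^{1.02}$. *For thin $N$, the last term may be replaced by $n^{0.92}$.*

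(b) *If $H(N)\le Cn^{1.02}$ and $\|N-N'\|\le n^{0.47}$, then $G(N)=G(N')+o(n)$.*

(c) *If $\|N\|_\infty\le\tau$, then $G(N)=\langle S,N\rangle-f_0\|N\|^2+o(n)$.*

*Proof.* We take union bounds over the nets.

For (a), Bernstein's inequality gives $P(G+H/2>x)\le e^{-cx/K}$ at each point.

For (b), Hoeffding's inequality bounds the change in $G+H$ by $C\sqrt{n\log n}\,\|N-N'\|+C$. The change in $H$ is at most $C\|N-N'\|(\sqrt{H(N)}+\|N-N'\|)$.

For (c), the remainder $\gamma(\varepsilon,\theta)-\theta\operatorname{sgn}\varepsilon$ is bounded by $2\tau$ and vanishes unless $|\varepsilon|\le\tau$. Its mean is $-f_0\theta^2+O(\tau^3)$ and its variance is $O(\tau^3)$. Since $n^2\tau^3=n^{0.86}$, Bernstein's inequality applies. ∎

The next lemma is Lindeberg's replacement argument in the form used by Chatterjee (2006).

**Lemma 3.** *Let $\mathcal T\subset\{X\in\mathcal N:\|X\|_\infty\le\tau\}$, and let $\phi$ be a deterministic function bounded above on $\mathcal T$. Replacing $S$ by a standard normal table changes $\mathbb E\sup_{\mathcal T}\{\langle S,X\rangle+\phi(X)\}$ by $o(n)$, uniformly in $\mathcal T$ and $\phi$.*

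*Proof.* Pass to a net, replacing $\phi$ by its supremum on each cell. Replace the maximum by $\vartheta^{-1}\log\sum\exp(\vartheta\,\cdot)$, at a cost $Cn\log n/\vartheta$. The third derivatives of this function are bounded by $C\vartheta^2\tau^3$. Exchanging the entries one at a time therefore costs $C\vartheta^2n^2\tau^3$. Take $\vartheta=n^{0.04}$. ∎

We also use an identity. Suppose that, on some block, $E$ is additive and $X$ has zero row and column sums. On that block, with $q(N)=\langle S,N\rangle-f_0\|N\|^2$,
$$q(E+X-\Theta)=\big[\langle Y,E\rangle-f_0\|E\|^2\big]+B_\ell(X)+q(-\Theta).\tag{6}$$
Put $g_n=n/(2f_0)-f_0\lambda^2n$. Elementary moment calculations give, on the full table, $q(-\Theta)=-f_0\lambda^2n+o(n)$ and $\|Y\mathbf 1\|,\|Y^\top\mathbf 1\|=n+o(n)$. Also $\|Y\|_{op}=O(\sqrt n)$ and $\|\Theta\|_\infty\le\lambda n^{-1/2}\log^2n$.

### B.2. Two competing fits

Let $E_0=(Y-\Pi Y)/(2f_0)$. This table is additive, $\|E_0\|_\infty=O(\sqrt{\log n/n})$, and the bracket in (6) equals $n/(2f_0)+o(n)$ at $E_0$. Let $\mathcal T$ be the set of tables of rank at most one with zero margins and $\|X\|_\infty\le n^{-1/2}\log^2n$. By Lemma 2(c),
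$$G(E_0+X-\Theta)=g_n+B_\ell(X)+o(n),\qquad X\in\mathcal T.\tag{7}$$

*The spread fit.* If $S$ were normal, the leading singular vectors of $\Pi Y$ would be uniform on the unit sphere of $\mathbf 1^\perp$. The leading singular component, divided by $2f_0$, would then belong to $\mathcal T$ with probability tending to one. By (5) in dimension $n-1$ and Fatou's lemma, $\mathbb E\sup_{\mathcal T}B_\ell\ge n\Lambda(\ell)-o(n)$ in the normal case. Lemma 3, applied conditionally on $\Theta$, transfers this bound to signs. Since $\sup_{\mathcal T}B_\ell/n$ is dominated by a variable converging in mean to $\Lambda(\ell)$, it converges to $\Lambda(\ell)$.

*The cross.* Take $M=E_0+cd^\top$ with
$$c=(n^{2/3},\varepsilon_{21},\dots,\varepsilon_{n1}),\qquad d=(1,n^{-2/3}\varepsilon_{12},\dots,n^{-2/3}\varepsilon_{1n}).$$
The product reproduces the errors of the first row and column, except in the common cell, where it costs $O(n^{2/3})$. On the remaining block its norm is at most $K^2n^{1/3}$. Lemma 2(b) and (7) give $G(M-\Theta)=g_n+2mn+o(n)$.

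Together, the two fits show that
$$G(\hat M-\Theta)\ge g_n+n\max\{2m,\Lambda(\ell)\}-o(n).\tag{8}$$

### B.3. Decomposition of a good fit

Let $M$ be bilinear with $\|y-M\|_1\le\|y\|_1$, and put $N=M-\Theta$. Then $N\in\mathcal N$ and $G(N)\ge G(-\Theta)\ge-Cn$. Lemma 2(a) gives $H(N),H(M)\le Cn^{1.02}$.

Choose the parameters of $M$ so that zero is a median of each of $b$, $c$ and $d$. We have
$$(c_i-c_{i'})(d_j-d_{j'})=M_{ij}-M_{i'j}-M_{ij'}+M_{i'j'}.\tag{9}$$
At least half of the indices $i'$ satisfy $|c_i-c_{i'}|\ge|c_i|$, and similarly for $d$. Averaging (9) gives $H(cd^\top)\le Cn^{1.02}$. The same median argument, applied to $a_i+b_j$, gives $\sum h(a_i)+\sum h(b_j)\le Cn^{0.02}$.

Choose $2k$ rows $I$ containing the $k$ largest $|a_i|$ and the $k$ largest $|c_i|$. Choose $2k$ columns $J$ in the same way from $b$ and $d$. Call $I^c\times J^c$ the *bulk*, $I\times J$ the *corner*, and the other two blocks the *arms*. On the bulk, $k^2h(c_id_j)\le Cn^{1.02}$, so $|c_id_j|\le Cn^{-0.39}$. Similarly $|a_i|,|b_j|\le Cn^{-0.44}$ there.

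Let $\bar c,\bar d$ be the means of $c,d$ over $I^c,J^c$. Write $c_i-\bar c=\sigma_cu_i$ on $I^c$ and $d_j-\bar d=\sigma_dv_j$ on $J^c$, with $\sigma_c,\sigma_d\ge0$. Here $u$ and $v$ have zero sum and squared norm $n$, and are extended by zero. Define
$$\beta=\sigma_c\sigma_d\sqrt n,\qquad X=\beta uv^\top/\sqrt n,$$
$$\mu_i=a_i+c_i\bar d,\quad p_i=c_i\sigma_d,\qquad\mu'_j=b_j+\bar cd_j,\quad p'_j=d_j\sigma_c,$$
$$A=\sum_{i\in I,\,j\notin J}\gamma(\varepsilon_{ij},\mu_i+p_iv_j)+\sum_{i\notin I,\,j\in J}\gamma(\varepsilon_{ij},\mu'_j+p'_ju_i).$$
Let $i^*\in I$ and $j^*\in J$ maximize $|p_i|$ and $|p'_j|$. Let $A^\circ$ be $A$ without the terms of row $i^*$ and column $j^*$.

On the arms, $N$ differs from the second arguments in $A$ by $b_j-\Theta_{ij}$ or $a_i-\Theta_{ij}$. These differences have norm $O(n^{0.46})$. By Lemma 2(b), the arms contribute $A+o(n)$ to $G(N)$.

On the bulk, $M-X$ is additive, so Lemma 2(c) and (6) apply. The bracket in (6) is at most
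$$\frac{\|Y\mathbf 1_{J^c}\|^2+\|Y^\top\mathbf 1_{I^c}\|^2}{4f_0(n-2k)}=\frac n{2f_0}+o(n),$$
because $\|Y\mathbf 1_J\|\le\|Y\|_{op}\sqrt{2k}$. Outside the bulk, $\Theta$ has rank at most two and norm $o(\sqrt n)$. Restricting to the bulk therefore changes $q(-\Theta)$ by $o(n)$.

The corner is thin. Adding the four blocks,
$$G(N)\le g_n+B_\ell(X)+A-\tfrac12H(N_{I\times J})+o(n).\tag{10}$$

We record some size bounds. Let $\bar X_{ij}=(c_i-\bar c)(d_j-\bar d)$ on the whole table. Averaging (9) over the bulk gives $H(\bar X)\le Cn^{1.02}$. Hence $\beta\le Cn^{0.01}$. The tables $\bar X$ and $X$ differ in at most $4kn$ cells, so $\|\bar X-X\|_1\le Cn^{1.46}$. Since $\Pi M=\Pi\bar X$ and $\Pi X=X$,
$$\|\Pi M-X\|_1\le Cn^{1.46},\qquad\langle\Pi M-X,\Theta\rangle=o(n).\tag{11}$$
Finally, the sum of $h$ over the second arguments in $A$ is at most $Cn^{1.02}$. In particular, all of $\mu_i,p_i,\mu'_j,p'_j$ are $O(n^{1.02})$.

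### B.4. Joint bound for the bulk and the arms

For $t\ge0$ put
$$\kappa_\beta=\max\{\kappa,\ \beta\max(1,t)/2\},\qquad\Phi_t(\beta)=2\kappa_\beta+\frac{\beta^2}{2\kappa_\beta}-f_0\beta^2 .$$

**Lemma 4.** *Assume A.1 and A.2. For fixed $t\ge0$ and $\eta\in[0,\eta_0]$, uniformly over the tables of Section B.3,*
$$B_t(X)+A+\eta A^\circ\le n\{\Phi_t(\beta)+C\eta^2\kappa_\beta\}+o(n).$$

*Proof.* Put $s=\langle u,u^*\rangle/n$ and $s'=\langle v,v^*\rangle/n$, both in $[-2,2]$. The signal term of $B_t(X)$ satisfies
$$t\beta nss'\le t\beta\big(s\langle u,u^*\rangle+s'\langle v,v^*\rangle\big)-t\beta n(s^2+s'^2)/2 .$$
Round $\beta,s,s',\mu,p,\mu',p'$ to a grid of mesh $n^{-5}$, keeping $\beta>0$ and preserving the order of the $|p_i|$ and of the $|p'_j|$. The cost is $o(n)$. Let $\omega$ collect these values and $I,J,i^*,j^*$. There are at most $e^{Ck\log n}$ possibilities.

For fixed $\omega$, define
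$$F_\omega=\sup_{u,v}\Big\{\frac{\beta}{\sqrt n}u^\top Sv+t\beta\big(s\langle u,u^*\rangle+s'\langle v,v^*\rangle\big)+A+\eta A^\circ\Big\}.$$
The supremum is over $u,v$ supported on $I^c,J^c$ with squared norm $n$, such that $\|X\|_\infty\le\tau$ and the sum of $h$ over the arguments in $A$ is at most $n^{1.03}$. We discard $\omega$ if this set is empty.

*Concentration.* Given the scores, $F_\omega$ is a supremum of sums of functions of the separate errors. For each $(u,v)$, their squared oscillations add up to at most $Cn^{1.04}$. Such a supremum exceeds its mean by $x$ with probability at most $\exp(-cx^2/n^{1.04})$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.7). The conditional mean is $Cn^{0.51}$-Lipschitz in the normal scores, so it obeys the same bound. Since $n^{1.04}k\log n=o(n^2)$, we have $F_\omega\le\mathbb EF_\omega+o(n)$ for all $\omega$ simultaneously.

*Comparison.* Condition on the scores and on the errors in the arms. Lemma 3 replaces $S$ on the bulk by a normal table. On the spheres considered,
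$$\|uv^\top-\tilde u\tilde v^\top\|^2/n\le\|u-\tilde u\|^2+\|v-\tilde v\|^2 .$$
The Sudakov–Fernique inequality states that, for Gaussian processes with the same mean function, larger increment variances give a larger expected supremum (Vitale, 2000). We may therefore replace $u^\top Sv/\sqrt n$ by $\langle g',u\rangle+\langle g,v\rangle$, with independent standard normal vectors $g,g'$.

Keep only the constraints on the supports and norms. The supremum now splits into a part in $u$ and a part in $v$.

In the second part, $v_j$ has coefficient $\beta(g_j+ts'v_j^*)=\tilde\beta\tilde g_j$, where $\tilde\beta^2=\beta^2(1+t^2s'^2)$ and $\tilde g_j$ is standard normal. Add the vanishing term $\tilde\beta^2(n-\|v\|^2)/(4\kappa_\beta)$ and maximize over each coordinate freely. After the substitution $v_j=2\kappa_\beta w/\tilde\beta$, each coordinate is an instance of Lemma 1. The expectation of this part is thus at most
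$$n\Big\{\kappa_\beta(1+C\eta^2)+\frac{\beta^2(1+t^2s'^2)}{4\kappa_\beta}\Big\}.$$
Since $\kappa_\beta\ge t\beta/2$, the term in $s'^2$ is absorbed by $-t\beta ns'^2/2$. The part in $u$ is identical. Subtracting $f_0\|X\|^2=f_0\beta^2n$ finishes the proof. ∎

Write $\bar t=\max(1,t)$. Then
$$\Phi_t(\beta)=\begin{cases}2\kappa-\{f_0-1/(2\kappa)\}\beta^2,&\beta\le2\kappa/\bar t,\\ \beta(\bar t+1/\bar t)-f_0\beta^2\le\Lambda(t),&\beta\ge2\kappa/\bar t.\end{cases}\tag{12}$$
Since $2\kappa f_0\ge1$, it follows that $\Phi_t\le W(t):=\max\{2m,\Lambda(t)\}$.

### B.5. Completion of the proofs

**The additive fit.** If $M$ is additive, take $c=d=0$. Then $X=0$, and the arguments in $A$ form two thin tables, so $A\le o(n)$. By (7) and (10), the maximum of $G(M-\Theta)$ over additive tables is $g_n+o(n)$.

**Proof of Theorem 1.** Apply Section B.3 to $\hat M$. Inequalities (8) and (10), with Lemma 4 for $t=\ell$ and $\eta=0$, give $\Delta_n=nW(\ell)+o(n)$. They also give
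$$B_\ell(X)+A=nW(\ell)+o(n),\qquad H(N_{I\times J})=o(n).\tag{13}$$
For $\lambda>0$ and any fixed $t\ge0$, subtract the first equality from Lemma 4:
$$(t-\ell)\frac{\langle\Theta,X\rangle}{\lambda n}\le W(t)-W(\ell)+o(1).$$
Let $t$ approach $\ell$ from each side. For $\ell\ne\ell_c$, this gives $\langle\Theta,X\rangle/(\lambda n)\to W'(\ell)$. The derivative is $0$ below $\ell_c$ and $\lambda(1-\ell^{-4})$ above it. Now use (11) and $\|\Theta\|^2\sim\lambda^2n$. ∎

**Proof of Theorem 2.** Here $\kappa=m>1/(2f_0)$ and $\Lambda(\ell)<2m$. By (12), $\Phi_\ell$ stays bounded away from $2m$ outside any neighbourhood of zero. Lemma 4 and (13) force $\beta\to0$. Since $\|X\|_1\le\beta n^{3/2}$, statement 3 follows from (11).

Also $B_\ell(X)=o(n)$, so $A=2mn+o(n)$. Lemma 4 with $\eta>0$ now gives $A^\circ\le C\eta n+o(n)$. As $\eta$ is arbitrary, row $i^*$ and column $j^*$ together contribute at least $2mn-o(n)$ to $A$. By Hoeffding's inequality, the absolute errors of every row and column add up to $mn+o(n)$. Hence
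$$\sum_{j\notin J}|\varepsilon_{i^*j}-\mu_{i^*}-p_{i^*}v_j|=o(n),\tag{14}$$
and likewise for column $j^*$.

The omitted terms $b_j-\Theta_{i^*j}$ have absolute sum $o(n)$. In the $2k$ corner cells of row $i^*$, the errors add up to at most $2kK$ in absolute value, and the entries of $N$ add up to $o(n)$ by (13). The column is treated in the same way. This proves statement 1.

For each row $i$ and each real $\mu$,
$$\sum_{j\notin J}|\varepsilon_{ij}-\mu|\ge\sum_{j\notin J}|\varepsilon_{ij}|-K\Big|\sum_{j\notin J}S_{ij}\Big|\ge mn-o(n),$$
because the minimum over $\mu$ is attained in $[-K,K]$. Since $\sum|v_j|\le n$, (14) implies $|p_{i^*}|\ge m-o(1)$. Similarly, $|p'_{j^*}|\ge m-o(1)$. Therefore
$$\frac{|c_{i^*}d_{j^*}|}{\sqrt n}=\frac{|p_{i^*}p'_{j^*}|}{\beta}\to\infty .$$
The quantities $a_{i^*}$, $b_{j^*}$ and $y_{i^*j^*}$ are $O(n^{0.02})$, so statement 2 follows. ∎

**Proof of Theorem 3.** The spread fit satisfies the restriction, so the restricted minimizer has $G(M-\Theta)\ge g_n+n\Lambda(\ell)-o(n)$. The zero table is also admissible, so Section B.3 applies to this minimizer.

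By (9) and the median normalization, $|p_iv_j|$ and $|p'_ju_i|$ are at most $4\|\Pi M\|_\infty$. On the arms these terms have norm at most $n^{0.47}$, and Lemma 2(b) allows us to delete them. The remaining arguments form two thin tables, so $A\le o(n)$.

Now (5) and (10) give $\Delta_n=n\Lambda(\ell)+o(n)$ and $B_\ell(X)=n\Lambda(\ell)+o(n)$. By (5), we also have $B_t(X)\le n\Lambda(t)+o(n)$ for each fixed $t$. The slope follows as in Theorem 1, with the differentiable function $\Lambda$ in place of $W$. ∎
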